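# Exploration from Historical Data Alone: Near-Optimal Leading-Order Regret for Online RLHF with Linear Rewards and I.I.D. Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration bonuses for online *reinforcement learning from human feedback* (RLHF) are analyzed through expectations or maxima over responses that the learner never generates. We ask what is lost when the logged comparisons are all the learner has. We assume linear Bradley–Terry rewards in dimension $d$ with parameter norm at most $S$, i.i.d. prompts, and exact sampling from log-linear policies. We propose *history-only perturbed exploration* (HOPE), which observes only the feature difference and the label of each queried pair. With high probability, its preference regret is

$$\tilde O\Big(\sqrt{dT\min\{d,\log|\mathcal Y|,K\}}+\mathrm{poly}(d,e^S)\Big),$$

where $\mathcal Y$ is the response set and $K\ge1$ is a known bound on the KL divergence of an optimal policy from the reference policy. The first term is free of $S$ and optimal up to logarithms, even among learners that see every response. The second is a polynomial of high degree. HOPE also satisfies a data-dependent bound computable from its logs. The assumption on prompts cannot be dropped. With adaptively chosen prompts and polynomial horizons $T\ge d^3$, every history-only learner has worst-case regret $\tilde\Omega(d^{3/2}\sqrt T)$, even with polynomially many generations per prompt.

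## 1 Introduction

In online RLHF, a language model produces the responses on which it will be trained. A good response that it never produces is never labelled. Provable methods therefore add an exploration bonus to the training objective [1, 2, 3]. The bonus measures what a candidate policy *would* generate, so it involves an expectation over the whole response space.

Zhang et al. [4] point out that such expectations are hard to estimate from the comparisons collected so far, and propose to drive exploration by those comparisons. Their method, DEPO, leaves two parts of this program open. First, its guarantee concerns an objective that still contains an on-policy expectation (their Eq. (3)). The objective evaluated on logged data (their Eq. (7)) is not analyzed. Second, its data-dependent term $e^{O(S)}\sqrt{dT/\gamma}$ requires $\mathbb E[\psi\psi^\top]\succeq\gamma I$ for pairwise features with $\|\psi\|\le1$. Taking traces gives $\gamma\le1/d$, so this term never improves on their worst-case rate $e^{O(S)}d\sqrt T$.

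There is reason to expect a price for using the history alone. Thompson sampling explores in this way, and its regret with numerical rewards is $\tilde O(d^{3/2}\sqrt T)$ [5, 6]. The extra $\sqrt d$ comes from inflating the noise until the sampled model is often optimistic. It was removed only recently, for a single fixed action set with numerical rewards [7].

In this paper, we show that for linear rewards and i.i.d. prompts the leading term pays only logarithmic factors. Our algorithm perturbs the policy parameter with Gaussian noise. It learns the shape of the noise from the correlation between past perturbations and the features they produced. This makes its reward estimates nearly unbiased, and unbiasedness takes the place of optimism. The leading term of the regret is never worse than $d\sqrt T$. It falls to $\sqrt{dTK}$ when the reference model gives optimal responses probability $e^{-K}$, and it adapts to a statistic of the collected data. We complement this with a matching lower bound, and show that the $\sqrt d$ price does appear when prompts are chosen adaptively. The upper bound has an additive term of order $(de^S)^{25}$, up to logarithms. It thus determines the rate for long horizons and gives no guarantee at practical ones.

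## 2 Preliminary

Prompts are drawn independently from an unknown distribution $\rho$. The response set $\mathcal Y$ is finite, with $|\mathcal Y|\ge2$, and may be arbitrarily large. We write $\sigma(u)=1/(1+e^{-u})$ and use $\|\cdot\|$ for the Euclidean and operator norms.

**Assumption 1 (Linear Bradley–Terry model).** Let $\psi(x,y,y')=\phi(x,y)-\phi(x,y')\in\mathbb R^d$ satisfy $\|\psi\|\le1$. For some $\theta^*$ with $\|\theta^*\|\le S$, where $S\ge1$ is known,

$$\mathbb P^*(y\succ y'\mid x)=\sigma(\langle\theta^*,\psi(x,y,y')\rangle).$$

The gap of a response is $\Delta(x,y)=\max_{y'}\langle\theta^*,\psi(x,y',y)\rangle$. Let $\pi^*$ be any policy supported on responses with gap zero.

**Assumption 2 (Reference policy).** A number $K\ge1$ with $\mathbb E_{x\sim\rho}\mathrm{KL}(\pi^*(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\le K$ is known.

For the best choice of $\pi^*$, this divergence is the expected value of $\log(1/p_x)$, where $p_x$ is the probability that $\pi_{\rm ref}$ answers $x$ optimally. The number $K$ may be arbitrarily large without harming our bounds in terms of $d$ and $\log|\mathcal Y|$.

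**Policies.** We use the policies that the DPO correspondence [8] assigns to linear rewards:

$$\pi_w(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp(\langle w,\phi(x,y)\rangle/\beta),\qquad w\in\mathbb R^d .$$

The learner chooses $\beta>0$. Sampling from $\pi_w$ is a primitive, available for every $w$.

**Definition 1 (History-only learner).** In round $t$, the learner uses its past observations to choose two distributions on $\mathbb R^d$, and draws $w_t,w_t'$ from them independently. Then $x_t\sim\rho$, $y_t\sim\pi_{w_t}(\cdot|x_t)$ and $y_t'\sim\pi_{w_t'}(\cdot|x_t)$ are drawn. The learner observes only $\psi_t=\psi(x_t,y_t,y_t')$ and $o_t=\mathbf 1\{y_t\succ y_t'\}$.

Such a learner has no unlabelled prompts, no discarded generations, and no access to normalizing constants.

**Performance measure.** Let $\pi_t$ and $\pi_t^{\rm sam}$ be the mixture policies that generate $y_t$ and $y_t'$, given the past. The preference regret of [3, 4] is

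$$\mathrm R_{\rm pref}(T)=\sum_{t=1}^T\mathbb E\big[\mathbb P^*(y^*\succ y'\mid x)-\mathbb P^*(y\succ y'\mid x)\big],$$

where $x\sim\rho$, $y^*\sim\pi^*$, $y\sim\pi_t$ and $y'\sim\pi_t^{\rm sam}$. A poor sampler can make this quantity small. We therefore bound the larger quantity

$$\bar{\mathrm R}(T)=\sum_{t=1}^T\mathbb E\big[\min\{1,\Delta(x,y)\}+\min\{1,\Delta(x,y')\}\big]\ \ge\ \mathrm R_{\rm pref}(T).$$

The total reward regret of both responses is at most $S\,\bar{\mathrm R}(T)$.

## 3 Algorithm and Theory

We explain the exploration mechanism, give the updates, and then state the guarantees.

### 3.1 History-only Exploration for Online RLHF

Consider the convex function

$$J(w)=\mathbb E_xJ_x(w),\qquad J_x(w)=\beta\log\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}e^{\langle w,\phi(x,y)\rangle/\beta}.$$

Its gradient is the mean feature of $\pi_w$. The learner cannot evaluate $J$.

Suppose that the two parameters are $L+Bz$ and $L+Bz'$, with $z,z'$ independent standard Gaussian vectors. At a minimizer $B$ of $\mathbb EJ(L+Bz)-\lambda\log|\det B|$, the first-order condition reads

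$$B^{-1}=\mathbb E[z\psi^\top]/\lambda .\tag{1}$$

The right side of (1) is the mean of a logged quantity, so a moving average can track it. Moreover, (1) implies $\mathbb E[Bz\langle\psi,\theta^*\rangle]/\lambda=\theta^*$. The perturbation thus turns a noisy reward difference into an unbiased estimate of the entire parameter.

If $L$ accumulates these estimates, it moves along $\theta^*$ on average. After centering the features at those of $\pi^*$, the derivative of $\mathbb EJ(L+Bz)$ in that direction is minus the current regret. Since $J$ is then bounded below, the total regret is controlled.

### 3.2 Representation-based Perturbation Design

Fix $T$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$ and a scale $\lambda$, set

$$\ell=\lceil C_0\log(3T/\delta)\rceil,\quad Q=de^S\ell^2,\quad n=d^2,\quad b_k=\lambda+Q^3k,\quad\gamma_k=Q^{10}/b_k .$$

**Algorithm 1 (Base routine at scale $\lambda$).** Set $L_0=0$ and $P_0=I/\lambda$. For $k=0,\dots,\lceil T/n\rceil-1$:

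1. Let $B_k=P_k^{-1}$, using the pseudo-inverse if necessary. Let $\bar\theta_k$ minimize, over $\|\theta\|\le S$, the logistic loss on this run's earlier batches plus $\|\theta\|^2/2$.
2. For $i=1,\dots,n$, play $L_k+B_kz_i$ and $L_k+B_kz_i'$ with fresh standard Gaussians, and observe $(\psi_i,o_i)$.
3. Let $Z_k,\Psi_k\in\mathbb R^{n\times d}$ have rows $z_i^\top$ and $\psi_i^\top$. Let $\Pi_k$ be the orthogonal projector onto the column space of $\Psi_k$. Define $W_k$ and $\eta_k\in\mathbb R^n$ by
$$W_k=\Pi_kZ_k,\qquad(\eta_k)_i=\frac{o_i-\sigma(\langle\bar\theta_k,\psi_i\rangle)}{\sigma'(\langle\bar\theta_k,\psi_i\rangle)} .$$
4. Update
$$L_{k+1}=L_k+n\bar\theta_k+\frac{B_kW_k^\top\eta_k}{\lambda},\qquad P_{k+1}=(1-\gamma_k)P_k+\gamma_k\Big(\frac{Z_k^\top\Psi_k}{n\lambda}+\frac{B_k^\top}{b_k^2}\Big).\tag{2}$$
5. *Retire* (end the run) if $\sum_{j\le k}\|W_j\|_F^2>d\lambda^2$.

The fit $\bar\theta_k$ linearizes the sigmoid. It also makes the bias caused by a violation of (1) a product of two small errors. The term $B_k^\top/b_k^2$ limits the noise in directions that produce no data.

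The projection is the source of the data-dependent rate. Since $W_k^\top\Psi_k=Z_k^\top\Psi_k$, it preserves the signal. It discards the part of the noise that is orthogonal to the observed features.

**Lemma 1.** Condition on the past at the start of batch $k$. Let $I_k$ be the mutual information between $z$ and $y\sim\pi_{L_k+B_kz}(\cdot|x)$ given $x$. Then

$$\mathbb E\|W_k\|_F^2\le n\min\{d,\ 2+4I_k\}.$$

### 3.3 The Complete Algorithm

The base routine succeeds with constant probability and needs a scale. HOPE runs several copies, compares them with each other, and doubles the scale when necessary.

**Algorithm 2 (HOPE).** Start with $\lambda=\lambda_0:=\max\{\sqrt{T/d},\ \beta K/d,\ Q^{24}\}$. Repeat the following stage until $T$ rounds have been played.

1. Start $\ell$ fresh copies of Algorithm 1 at scale $\lambda$. A copy is *active* until it retires or is dropped.
2. Play in cycles. In a cycle, each pair of active copies first plays one comparison, each copy supplying a parameter from its current Gaussian. Then each active copy plays one round of its own run. Only the latter rounds enter the updates (2).
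3. The *lead* of $i$ over $j$ is the number of wins of $i$ minus half the number of their comparisons. After each cycle, drop every copy over which some copy leads by more than $\ell^2d\lambda$.
4. When at least half of the copies have retired, or none is active, double $\lambda$ and end the stage.

HOPE is history-only. Apart from one logistic regression per batch, it uses $O(d^2)$ amortized arithmetic operations per round.

### 3.4 Data-Dependent Regret Guarantees

Let $\Xi$ be the sum of $\|W_k\|_F^2$ over all completed batches of all copies and stages. It can be read from the logs.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that prompts are i.i.d. For every $\beta>0$, with probability at least $1-\delta$, HOPE satisfies

$$\mathrm R_{\rm pref}(T)\le\bar{\mathrm R}(T)\le C\ell^4\Big(\sqrt{dT}+\min\Big\{\sqrt{d\,\Xi},\ d\sqrt T,\ \sqrt{dT\log|\mathcal Y|},\ \frac{dT}{\beta}\Big\}+\beta K+Q^{25}\Big),$$

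where $C$ is an absolute constant. In particular, let $h=\min\{d,\log_2|\mathcal Y|,K\}$ and $\beta=\sqrt{dTh}/K$. Then

$$\bar{\mathrm R}(T)=\tilde O\big(\sqrt{dTh}+(de^S)^{25}\big).$$

**Remark 1 (Adaptation).** Taking $\beta=1/K$ gives the leading term $\sqrt{d(T+\Xi)}$. By Lemma 1, a batch adds $O(1+I_k)$ per round to $\Xi$ in expectation. The information $I_k$ is at most the entropy of the deployed mixture policy. It is also at most the average KL divergence of the deployed policies from $\pi_{\rm ref}$. HOPE adapts to both quantities without knowing them and without a diversity condition.

**Remark 2 (Comparison).** DEPO has leading term $e^{O(S)}d\sqrt T$ [4]. The recent bound of [9] has leading term $d\sqrt{ST}$ and requires a joint optimization over responses and a confidence set. Theorem 1 uses less access and gives $\sqrt{dTh}$, with $h\le d$. Its additive term is much larger than that of [9]. We have not optimized the exponent 25, and we do not remove the exponential dependence on $S$ from this term.

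## 4 Lower Bounds

The leading term of Theorem 1 cannot be improved by giving the learner more access. The next result follows from a standard hypercube argument, which we include for this regret measure.

**Theorem 2.** Let $1\le h\le d$ be integers and $T\ge d^2$. Consider any learner, possibly one that knows $\rho$ and $\phi$ and sees each prompt. There is an instance with i.i.d. prompts, $S=1$, $|\mathcal Y|=2^h$ and $K=h$ on which $\mathbb E\,\mathrm R_{\rm pref}(T)\ge c\sqrt{dTh}$, for an absolute constant $c>0$.

We next let prompts depend on the past, with regret evaluated at the chosen prompts. An *$M$-generation learner* may draw up to $M$ responses to the current prompt from adaptively chosen policies $\pi_w$. It sees these responses and their features, but nothing else about the prompt, and submits two of them. History-only learners are a special case with $M=2$.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $M\ge2$, $T\ge d^3$ and $d\ge C\log(MT)$. For every $M$-generation learner there is an instance satisfying Assumption 1 with $S=1$, in which each prompt is a function of $\theta^*$ and the earlier comparisons, such that

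$$\mathbb E\,\mathrm R_{\rm pref}(T)\ge c\,d^{3/2}\sqrt{T/\log(MT)} .$$

**Remark 3.** Take $S=1$ and $T=d^{60}$. History-only learners achieve $\tilde O(d\sqrt T)$ on i.i.d. prompts, but need $\tilde\Omega(d^{3/2}\sqrt T)$ on adaptive ones. Optimism with access to all responses achieves $\tilde O(d\sqrt T)$ on arbitrary prompt sequences [9, 10]. Hence those optimistic rules cannot in general be implemented with polynomially many generations per prompt.

## 5 Related Work

**Active exploration in online RLHF.** XPO [1], VPO [2], SE-POPO [3] and DEPO [4] add a bonus to a preference objective. Some of these bonuses can be written with log-probabilities of logged responses. For $\pi_w$, those contain the normalizer $J_x(w)$, so they are not history-only. Foster et al. [11] study sampling access to log-linear policies and prove a computational barrier for proper exploration. That barrier restricts the parameters to a prescribed set, whereas ours range over $\mathbb R^d$. In dueling bandits, Saha [12] obtains $\tilde O(\sqrt{dT})$ regret by enumerating finitely many arms, and [9, 10] remove the exponential curvature factor from the leading term.

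**Randomized exploration.** The closest result is [7], which attains $O(d\sqrt T)$ expected regret with Gaussian sampling and one linear optimization call per round. It treats a fixed convex action set and numerical rewards. In that setting its worst-case bound is sharper than ours, having no logarithms. Theorem 1 addresses an unknown prompt distribution, preference labels, and rates below $d\sqrt T$. Perturbed-leader methods for adversarial linear bandits appear in [13, 14]. Banihashem and Hajiaghayi [15] optimize perturbation scales for contextual bandits, using a sampler of contexts. Averaging i.i.d. contexts into one action set is due to Hanna et al. [16]. Jin [17] separates adaptive from oblivious action sets when they are fully observed.

**Techniques.** Our potential combines Gaussian smoothing [18] with a barrier, in the spirit of [13, 19]. The update of $P_k$ is a natural-gradient step of the kind used in Gaussian variational inference [20]. The update of $L_k$ is a doubly robust estimate [21] that uses the noise as an instrumental variable. Lemma 1 follows the method of Russo and Zou [22]. Hiding a long vector behind a ball, as in Theorem 3, is familiar from oracle lower bounds for diameters [23].

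## 6 Conclusion

For linear Bradley–Terry rewards and i.i.d. prompts, logged comparisons suffice for the optimal leading term of the regret, up to logarithms. That term depends on the quality of the reference model and on the collected data. Under adaptive prompts, the same restriction costs a factor of about $\sqrt d$. It remains open how small the additive term can be, and whether the result extends to nonlinear rewards.

## A Appendix

The symbols $\lesssim$, $O(\cdot)$ and $C$ hide absolute constants that do not depend on $C_0$. Put $\omega=\sqrt{d\ell}$. A standard Gaussian $z\in\mathbb R^d$ satisfies

$$\mathbb P(\|z\|>\omega)\le2^{d/2}e^{-d\ell/4}\le e^{-\ell/5}.$$

In A.1–A.3 we subtract $\mathbb E_{y\sim\pi^*(\cdot|x)}\phi(x,y)$ from the features of each prompt. This changes neither $\pi_w$ nor $\psi$. Afterwards, $\|\phi\|\le1$ and $\langle\theta^*,\phi(x,y)\rangle=-\Delta(x,y)$.

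Let $D=J+\beta K$. This function is smooth, convex and 1-Lipschitz, with $D(0)=\beta K$. The Gibbs variational principle, applied with $\pi^*$, gives $D\ge0$. Moreover,

$$-\langle\theta^*,\nabla D(w)\rangle=R(w):=\mathbb E_{x,\,y\sim\pi_w}\Delta(x,y)\ge0 .\tag{3}$$

### A.1 Technical Lemmas

**Proof of Lemma 1.** The bound $nd$ follows from $\|W_k\|_F\le\|Z_k\|_F$.

For the other bound, let $O=(x_i,y_i,y_i')_{i\le n}$. The rounds are i.i.d., $z_i$ is independent of $x_i$, and $y_i'$ is independent of $(z_i,y_i)$ given $x_i$. Hence the mutual information between $Z_k$ and $O$ is $nI_k$.

The projector $\Pi_k$ is a function of $O$ and has rank at most $d$. For an independent copy $\tilde Z$ of $Z_k$, the variable $\|\Pi_k\tilde Z\|_F^2$ is conditionally chi-squared with at most $d^2$ degrees of freedom. So $\mathbb Ee^{\|\Pi_k\tilde Z\|_F^2/4}\le2^{d^2/2}$. The Donsker–Varadhan inequality gives $\mathbb E\|W_k\|_F^2/4\le nI_k+d^2/2$, and $d^2=n$. ∎

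**Lemma 2 (Moments of a comparison).** Fix $L,B$, and generate $\psi$ from the parameters $L+Bz$ and $L+Bz'$. Let $f(z)=D(L+Bz)$ and $H=\mathbb E\nabla^2f(z)$. Then

$$\mathbb E[z\psi^\top]B=H,\qquad\mathbb E\|B^\top\psi\|^2\le2(\beta+\|B\|)\operatorname{tr}H,\qquad I(z;y\mid x)\le\operatorname{tr}H/\beta .$$

**Proof.** Let $f_x(z)=J_x(L+Bz)$. Given $(x,z)$, the vector $B^\top\phi(x,y)$ has mean $\nabla f_x(z)$ and covariance $\beta\nabla^2f_x(z)$. Since $(x,y')$ is independent of $z$, Gaussian integration by parts gives the first claim.

The same moments give

$$\mathbb E\|B^\top\psi\|^2=2\beta\operatorname{tr}H+\mathbb E\|\nabla f_x(z)-\nabla f_x(z')\|^2 .$$

The last norm is always at most $\|B\|$. To bound its mean, use the Maurey–Pisier rotation $z_s=z\cos s+z'\sin s$. The derivative $\dot z_s$ is a standard Gaussian independent of $z_s$, so

$$\mathbb E\|\nabla f_x(z)-\nabla f_x(z')\|\le\int_0^{\pi/2}\mathbb E\|\nabla^2f_x(z_s)\dot z_s\|\,ds\le\frac\pi2\mathbb E\|\nabla^2f_x(z)\|_F\le\frac\pi2\operatorname{tr}H .$$

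The last step uses convexity. This proves the second claim.

Finally, $I(z;y\mid x)\le\mathbb E\,\mathrm{KL}(\pi_{L+Bz}\|\pi_L)$. Adding the reverse divergence gives $\mathbb E\langle z,\nabla f(z)-\nabla f(0)\rangle/\beta=\operatorname{tr}H/\beta$. ∎

**Lemma 3 (Smoothness).** Let $f$ be convex, $C^2$ and $\Lambda$-Lipschitz, with $g=\mathbb E\nabla f(z)$ and $H=\mathbb E\nabla^2f(z)$. If $\|v\|\le1/\omega$ and $\|N\|_F\le1/(2\omega^2)$, then

$$\mathbb Ef(z+v+Nz)\le\mathbb Ef(z)+\langle g,v\rangle+\langle H,N\rangle+C\big(v^\top Hv+\omega^2\|N\|_F^2\operatorname{tr}H+\Lambda e^{-\ell/10}\big).$$

**Proof.** Put $p=v+Nz$. Integration by parts gives $\mathbb E\langle\nabla f(z),p\rangle=\langle g,v\rangle+\langle H,N\rangle$. It remains to bound the remainder $f(z+p)-f(z)-\langle\nabla f(z),p\rangle$.

The remainder is at most $2\Lambda\|p\|$. By Cauchy–Schwarz, the event $\|z\|>\omega$ contributes $O(\Lambda e^{-\ell/10})$.

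On $\|z\|\le\omega$, Taylor's formula and convexity bound the remainder by

$$2\int_0^1\Big(v^\top\nabla^2f(u_s)v+\omega^2\|N\|_F^2\operatorname{tr}\nabla^2f(u_s)\Big)ds,\qquad u_s=z+sp .$$

Here $\|u_s-z\|\le2/\omega$, so the Gaussian density at $z$ is at most $e^4$ times that at $u_s$. The affine map $z\mapsto u_s$ has determinant at least $(1-\|N\|)^d\ge1/2$. The integrand is nonnegative, so changing variables to $u_s$ proves the claim. ∎

For one run of Algorithm 1, let $V_k=I+\sum_{j<k}\Psi_j^\top\Psi_j$ and $e_k=\bar\theta_k-\theta^*$. We use the following result of [4, Lemma 2], which rests on [24]. With probability at least $1-e^{-\ell}$, for all $k$,

$$\|e_k\|_{V_k}\le Ce^S\big(S+\sqrt{\log\det V_k+2\ell}\big).$$

If $n\le T$, a run has at most $2T$ rounds and $\log\det V_k\le d\ell$. The right side is then at most a deterministic number $\alpha\lesssim e^S(S+\sqrt{d\ell})$. Define the decreasing sets $\mathcal E_k$ and the widths $\chi_k$ by

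$$\mathcal E_k=\{e:\|e\|\le2S,\ \|e\|_{V_k}\le\alpha\},\qquad\chi_k=\sup_{e\in\mathcal E_k}\|\Psi_ke\|^2 .$$

**Lemma 4 (Cumulative width).** If $n\le T$, then $\sum_k\chi_k\lesssim Q^3$ on every sample path.

**Proof.** Let $\mu_k=\|\Psi_kV_k^{-1/2}\|^2$. Then $\chi_k\le\min\{4nS^2,\alpha^2\mu_k\}$, and

$$\min\{1,\mu_k\}\le2\log(1+\mu_k)\le2\log(\det V_{k+1}/\det V_k).$$

Summing gives $\sum_k\chi_k\le2(4nS^2+\alpha^2)d\ell\lesssim Q^3$. ∎

### A.2 Analysis of the Base Routine

Let $R_k=\mathbb E_zR(L_k+B_kz)$ be the expected gap in batch $k$. Put

$$\bar F=\ell^2d\lambda,\qquad\lambda_*=\sqrt{T/d}+\min\big\{\sqrt T,\ \sqrt{T\log|\mathcal Y|/d},\ T/\beta\big\}.$$

**Proposition 1.** Let $\lambda_0\le\lambda\le T$, and consider one run of Algorithm 1.

1. With probability at least $0.9$, we have $n\sum_kR_k\le\bar F$, where the sum is over the whole run.
2. If also $\lambda\ge C_1\lambda_*$, for an absolute constant $C_1$, then the run retires with probability at most $0.1$.

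**Proof.** The parameter choices, with $T\le d\lambda^2$ and $k\le2T/n$, give

$$\bar F\le Q\lambda,\quad\omega^2\le Q,\quad ne^{2S}\ell^4=Q^2,\quad\beta\le\beta K\le d\lambda,\quad\lambda\le b_k\le\frac{3Q^3\lambda^2}{d},\quad\sum_k\frac{Q^3}{b_k}\le\ell .\tag{4}$$

*Step 1: Potential and stopping time.* Let $f_k(z)=D(L_k+B_kz)$, $g_k=\mathbb E\nabla f_k(z)$ and $H_k=\mathbb E\nabla^2f_k(z)$. Define

$$F_k=\mathbb Ef_k(z)+\lambda\Big(\tfrac12\|B_k/b_k\|_F^2-\log|\det(B_k/b_k)|\Big),$$

$$G_k=H_k+\lambda B_k^\top B_k/b_k^2-\lambda I,\qquad\Gamma_k=\gamma_k\|G_k\|_F^2/\lambda .$$

The inequality $s^2/2-\log s\ge s^2/4$, applied to singular values, gives

$$F_k\ge\mathbb Ef_k(z)+\lambda\|B_k/b_k\|_F^2/4\ge0 .$$

Also, $F_0\le\beta K+\lambda\sqrt d+\lambda d/2\le3d\lambda$.

Let $\mathcal G_k$ be the event that every row of $Z_k$ has norm at most $\omega$. Let $\tau$ be the first $k$ at which one of the following holds:

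- (a) the run has ended before batch $k$;
- (b) $\mathcal G_{k-1}$ failed, in which case we redefine $F_k=0$;
- (c) $F_k>\bar F$;
- (d) $e_k\notin\mathcal E_k$.

Step 3 shows inductively that $P_k$ is invertible for $k\le\tau$, except possibly in case (b).

We will restrict several expectations to Gaussian vectors of norm at most $\omega$. Since $Q\le\lambda\le T$, each integrand concerned is, for $k<\tau$, at most $T^{O(1)}$ times a fixed polynomial in the Gaussian norms. By Cauchy–Schwarz, the restriction changes the expectation by $T^{O(1)}e^{-\ell/10}$. For large $C_0$ these errors contribute $O(1/T)$ per batch in total, and we call them negligible.

For $k<\tau$ we have

$$\|B_k\|_F\le2\sqrt Q\,b_k,\qquad\|P_k\|\le3\sqrt Q/\lambda,\qquad\|g_k\|\lesssim\sqrt Q\,\bar F,\qquad\operatorname{tr}H_k+\|G_k\|\lesssim Q\bar F .\tag{5}$$

The first bound follows from $F_k\le Q\lambda$. The second holds because (2) averages matrices of norm at most $\omega/\lambda+2\sqrt Q/b_j$. The last two follow from $g_k=\mathbb E[zf_k]$ and $\operatorname{tr}H_k=\mathbb E[(\|z\|^2-d)f_k]$, together with $f_k\ge0$ and $\mathbb Ef_k\le\bar F$.

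*Step 2: The fitting error in the geometry of the noise.* Let $a_k=\sup_{e\in\mathcal E_k}\|P_ke\|^2$. For $k+1<\tau$, convexity, (2) and (5) give

$$a_{k+1}\le(1-\gamma_k)a_k+\gamma_kX_k,\qquad X_k=C\Big(\frac{Q\chi_k}{n\lambda^2}+\frac{QS^2}{b_k^2}\Big).$$

Since $1/\gamma_{k+1}-1/\gamma_k=Q^{-7}$, we have $\gamma_{k+1}^{-2}-\gamma_k^{-2}\le1/(2\gamma_{k+1})$. Dividing the recursion by $\gamma_k^2$ therefore yields

$$\frac{a_{k+1}}{\gamma_{k+1}^2}-\frac{a_{k+1}}{2\gamma_{k+1}}+\frac{a_k}{\gamma_k}\le\frac{a_k}{\gamma_k^2}+\frac{X_k}{\gamma_k}.$$

Summing and using $\gamma_k\le1$, we obtain

$$\frac12\sum_{k<\tau}\frac{a_k}{\gamma_k}\le\frac{a_0}{\gamma_0^2}+\sum_{k<\tau-1}\frac{X_k}{\gamma_k}.$$

Now $a_0\le4S^2/\lambda^2$. By (4) and Lemma 4,

$$n^2\sum_{k<\tau}\frac{a_k}{\gamma_k}\lesssim\frac{n^2S^2}{Q^{20}}+\frac d{Q^3}+\frac{n^2S^2\ell}{Q^{12}}\lesssim\frac1{Q^2\ell^2}.\tag{6}$$

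*Step 3: One batch.* Fix $k<\tau$, condition on the past, and drop the index $k$. Write $L_{k+1}=L+Bv$ and $P_{k+1}=(I+U)P$, where

$$v=nP\theta^*+v',\qquad v'=nPe+\frac{W^\top\eta}\lambda,\qquad U=\gamma\Big(\frac{Z^\top\Psi B}{n\lambda}+\frac{B^\top B}{b^2}-I\Big).$$

We have $|\eta_i|\le4e^S$. On $\mathcal G$ we also have $\|W\|_F^2\le n\omega^2$, and hence

$$\|v\|+\|v'\|\lesssim Q^{5/2}/\lambda,\qquad\|U\|_F\lesssim Q^{11}/\lambda .\tag{7}$$

Thus $P_{k+1}$ is invertible and $B_{k+1}=B(I+N)$, where $N=-U+U^2(I+U)^{-1}$. The matrix $N+U$ has nuclear norm at most $2\|U\|_F^2$.

Apply Lemma 3 to $f_{k+1}(z)=f(z+v+Nz)$. For the rest of the potential, expand $\|B(I+N)\|_F^2$ and use $-\log\det(I+N)\le-\operatorname{tr}N+\|N\|_F^2$. The terms linear in $N$ sum to $\langle G,N\rangle$. Replacing $b_k$ by $b_{k+1}$ costs at most $d\lambda Q^3/b$. By (5), on $\mathcal G$,

$$F_{k+1}-F_k\le\langle g,v\rangle-\langle G,U\rangle+C\big(v^\top Hv+Q^2\bar F\|U\|_F^2+d\lambda Q^3/b\big).\tag{8}$$

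Off $\mathcal G$, the left side is nonpositive. Since $d\lambda Q^3/b\ge1/(3T)$, this term absorbs all negligible errors. We bound the remaining terms in expectation.

*Terms in $U$.* By Lemma 2, $\mathbb EU=\gamma G/\lambda$, so $\mathbb E\langle G,U\rangle=\Gamma$. Lemma 2, (4) and (5) also give $\mathbb E[\|z\|^2\|B^\top\psi\|^2]\lesssim Q^3b\bar F$. Splitting $\mathbb E\|U\|_F^2$ into squared mean and variance,

$$Q^2\bar F\,\mathbb E\|U\|_F^2\lesssim Q^3\gamma\,\Gamma+\frac{Q^{26}\bar F}{\lambda b}\le Q^{-11}\Gamma+\frac{d\lambda Q^3}b .\tag{9}$$

*The term linear in $v$.* Let $m=\mathbb E[\eta\mid Z,\Psi]$. By Taylor's theorem,

$$m=-\Psi e+q,\qquad\|q\|\le e^S\chi,\qquad\|m\|^2\le e^{2S}\chi .$$

We have $W^\top\Psi=Z^\top\Psi$ and $\mathbb E[Z^\top\Psi]=nHP$. Hence

$$\mathbb Ev'=n(I-H/\lambda)Pe+\mathbb E[W^\top q]/\lambda .$$

Substitute $I-H/\lambda=B^\top B/b^2-G/\lambda$, and note that $\langle g,P\theta^*\rangle=-R_k$ by (3). This gives

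$$\mathbb E\langle g,v\rangle=-nR_k+\frac n{b^2}\langle g,B^\top e\rangle-\frac n\lambda\langle g,GPe\rangle+\frac1\lambda\mathbb E\langle g,W^\top q\rangle .\tag{10}$$

By (5), the second term is $O(nSQ\bar F/b)=O(d\lambda Q^3/b)$. By Young's inequality, the third is at most

$$\frac\Gamma4+\frac{n^2\|g\|^2a}{\gamma\lambda}\le\frac\Gamma4+CQ^2\bar F\,\frac{n^2a}\gamma .$$

The fourth is $O(Q^3\mathbb E\chi)$, up to a negligible error.

*The term quadratic in $v$.* We treat $nP\theta^*$ and $v'$ separately, losing a factor of two.

Integration by parts and (3) give $HP\theta^*=-\mathbb E[zR(L+Bz)]$. Since $R\ge0$, this vector has norm at most $\omega R_k$, up to a negligible error. So $nP\theta^*$ contributes $O(Q^3nR_k/\lambda)$.

For $v'$, use $H\preceq\lambda I+G$. On $\mathcal G$, (4) and (7) give $\|v'\|^2\le\gamma$. For any absolute constant $C$, Young's inequality then gives

$$Cv'^\top Hv'\le C\lambda\|v'\|^2+\frac\Gamma4+C^2\frac\lambda\gamma\|v'\|^4\le\frac\Gamma4+O(\lambda\|v'\|^2).$$

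Given $(Z,\Psi)$, the coordinates of $\eta$ are independent, with variances at most $4e^{2S}$. The variance of $\eta_i$ is $O(1)$ when $|\langle\theta^*,\psi_i\rangle|\le1$ and $|\langle e,\psi_i\rangle|\le1$. In all cases it is therefore

$$O\big(1+e^{2S}|\langle\theta^*,\psi_i\rangle|+e^{2S}\langle e,\psi_i\rangle^2\big).$$

Both responses have expected gap $R_k$, so $\mathbb E|\langle\theta^*,\psi_i\rangle|\le2R_k$. Splitting $\eta$ into $m$ and $\eta-m$, we get

$$\lambda\,\mathbb E\big[\|v'\|^2\mathbf 1_{\mathcal G}\big]\lesssim\lambda n^2a+\frac{\mathbb E[\|W\|_F^2\mathbf 1_{\mathcal G}]}\lambda+\frac{Q^3}\lambda\big(nR_k+\mathbb E\chi\big).\tag{11}$$

Here $\lambda n^2a\le Q^{10}n^2a/\gamma\le Q^2\bar Fn^2a/\gamma$.

Combine (8)–(11), and write $\mathbb E_k$ for the conditional expectation. For $k<\tau$,

$$\mathbb E_kF_{k+1}+\frac{nR_k}2+\frac{\Gamma_k}4\le F_k+C\,\mathbb E_k\Big[\frac{\|W_k\|_F^2\mathbf 1_{\mathcal G_k}}\lambda+\frac{d\lambda Q^3}{b_k}+Q^2\bar F\,\frac{n^2a_k}{\gamma_k}+Q^3\chi_k\Big].$$

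*Step 4: Summation.* On every sample path, the four terms in the bracket have the following sums over $k<\tau$.

- The first sums to at most $(d\lambda^2+n\omega^2)/\lambda$, by the retirement rule.
- The second sums to at most $\ell d\lambda$, by (4).
- The third sums to $O(d\lambda)$, by (6).
- The fourth sums to $O(Q^6)$, by Lemma 4.

The stopping time $\tau$ is bounded, so

$$\mathbb E\Big[F_\tau+\sum_{k<\tau}(nR_k+\Gamma_k)\Big]\lesssim\ell d\lambda=\bar F/\ell .\tag{12}$$

By Markov's inequality, the bracket is at most $\bar F$ with probability $1-O(1/\ell)$, which rules out (c). Cases (b) and (d) have total probability at most $2Te^{-\ell/5}+e^{-\ell}$. For large $C_0$, with probability at least $0.95$, the time $\tau$ is therefore the end of the run and $n\sum_{k<\tau}R_k\le\bar F$. This proves part 1.

*Step 5: Retirement.* The definition of $G_k$ gives

$$\operatorname{tr}H_k\le d\lambda+\sqrt d\,\|G_k\|_F\le2d\lambda+\Gamma_k/\gamma_k .$$

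Also, $n/\gamma_k\le(n\lambda+2Q^3T)/Q^{10}\le T/Q$. With (12), this shows that $n\,\mathbb E\sum_{k<\tau}\operatorname{tr}H_k\lesssim Td\lambda$. Lemmas 1 and 2, and $I_k\le\log|\mathcal Y|$, now give

$$\mathbb E\sum_{k<\tau}\|W_k\|_F^2\lesssim T\big(1+\min\{d,\ \log|\mathcal Y|,\ d\lambda/\beta\}\big).$$

If $\lambda\ge C_1\lambda_*$ with $C_1$ large, this expectation is at most $d\lambda^2/20$. The sum then exceeds $d\lambda^2$ with probability at most $0.05$. Together with Step 4, this proves part 2. ∎

### A.3 Proof of Theorem 1

Consider a stage with $\lambda\le T$, and condition on the earlier stages. Prompts are i.i.d., and comparisons between copies do not enter the updates. We may therefore generate in advance $\ell$ independent complete runs of Algorithm 1.

Call a copy *good* if its run satisfies the bound in Proposition 1(1). By Hoeffding's inequality, at least $3\ell/4$ copies are good, except with probability $e^{-\Omega(\ell)}$.

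Given the runs, generate in advance the comparisons between copies as well. They are independent. By Hoeffding's inequality and a union bound, every lead after every cycle is within $\sqrt{T\ell}\le\bar F/4$ of its conditional mean, except with probability $2\ell^2Te^{-2\ell}$. Assume that both events hold.

Let $\Delta_i,\Delta_j\ge0$ be the gaps of the responses in a comparison between copies $i$ and $j$. The lead of $i$ over $j$ has expected increment $\mathbb E\sigma(\Delta_j-\Delta_i)-1/2$. Since $\sigma$ is increasing and $1/4$-Lipschitz,

$$\frac{\min\{1,\Delta_j\}}5-\frac{\Delta_i}4\le\sigma(\Delta_j-\Delta_i)-\frac12\le\frac{\Delta_j}4 .\tag{13}$$

By the upper bound, no lead over a good copy exceeds $\bar F/2$. So good copies are never dropped, and the stage can end early only because half of the copies retire. Fewer than half have retired when the last cycle starts. Hence some good copy $i$ is active throughout the stage.

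The lead of $i$ over any other copy $j$ never exceeds $\bar F+1$. By the lower bound in (13), the sum of $\mathbb E\min\{1,\Delta_j\}$ over the cycles in which $j$ is active is $O(\bar F)$. The same holds for $i$, because it is good. Each copy supplies at most $\ell+1$ responses per cycle. The stage therefore contributes $O(\ell^2\bar F)=O(\ell^4d\lambda)$ to $\bar{\mathrm R}(T)$.

If $\lambda>T$, this bound is trivial and no copy can be dropped. There are at most $1+\log_2T$ stages with $\lambda\le T$. For large $C_0$, with probability at least $1-\delta/2$,

$$\bar{\mathrm R}(T)\lesssim\ell^4d\lambda_{\rm last},$$

where $\lambda_{\rm last}$ is the final scale. We bound this scale in two ways.

First, $d\lambda_0\le\sqrt{dT}+\beta K+Q^{25}$. If $\lambda_{\rm last}>\lambda_0$, some copy retired at scale $\lambda_{\rm last}/2$. Then $\Xi>d\lambda_{\rm last}^2/4$, so $d\lambda_{\rm last}\le2\sqrt{d\,\Xi}$.

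Second, let $\lambda'$ be the first scale in the doubling sequence that is at least $C_1\lambda_*$. Then $\lambda'\le\max\{\lambda_0,2C_1\lambda_*\}$. If $\lambda'>T$, then $\bar{\mathrm R}(T)\le2T\le2d\lambda'$. Otherwise, Proposition 1(2) and Hoeffding's inequality show that fewer than half of the copies retire at scale $\lambda'$, except with probability $\delta/2$. In that case $\lambda_{\rm last}\le\lambda'$.

Taking the better of the two bounds proves the first statement. For the second, $\beta K=\sqrt{dTh}$, and $dT/\beta=\sqrt{dTh}$ when $h=K$. ∎

### A.4 Proof of Theorem 2

Let $m=\lfloor d/h\rfloor$ and $d'=mh\ge d/2$, and split the first $d'$ coordinates into $m$ blocks. The prompt is a uniformly random block. Let $\mathcal Y=\{\pm1\}^h$, with $\pi_{\rm ref}$ uniform. The feature $\phi(x,y)$ equals $y/(2\sqrt h)$ on block $x$ and is zero elsewhere. Draw $\theta^*$ uniformly from $\{\pm\varepsilon\}^{d'}$, where $\varepsilon=\sqrt{d'/T}$. Then $\|\theta^*\|\le1$.

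Flipping one coordinate of $\theta^*$ affects only one prompt, where it changes a logit by at most $2\varepsilon/\sqrt h$. Bernoulli laws whose logits differ by $u$ have KL divergence at most $u^2/8$. The two laws of the history therefore have divergence at most $T\varepsilon^2/(2d')=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Consequently, each coordinate of $y_t$ has the wrong sign with probability at least $1/4$. A wrong sign adds $\varepsilon/\sqrt h$ to the gap, so $\mathbb E\Delta(x_t,y_t)\ge\varepsilon\sqrt h/4$. All logits lie in $[-1,1]$, so the preference regret of a round is at least $\sigma'(1)\Delta(x_t,y_t)$. Summing over $t$ and fixing the worst $\theta^*$ proves the theorem. ∎

### A.5 Proof of Theorem 3

*The instance.* Put

$$\iota=\log(MT),\qquad a=2\sqrt{\iota/d},\qquad s=\frac{\sqrt d}{a\sqrt T}.$$

For large $C$, the number $a$ is as small as we wish. Also, $s\sqrt d=d^{3/2}/(2\sqrt{\iota T})\le1/2$.

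Let $\mathcal N$ be a finite $1/2$-net of the unit sphere, and let $\mathcal Y=\mathcal N\cup\{\star\}$. Prompts are vectors $x$ with $\|x\|\le1/2$. Set $\phi(x,u)=au$ for $u\in\mathcal N$, and $\phi(x,\star)=x$. The reference policy gives weight proportional to $1$ to each $u\in\mathcal N$, and to $e^{-8\iota}$ to $\star$.

Draw $\theta^*\sim N(0,s^2I)$. Let $\nu_t$ be the distribution proportional to this prior times the logistic likelihoods of the comparisons before round $t$. Let $\zeta_t$ be $\theta^*$ minus the mean of $\nu_t$. The prompt is $x_t=\zeta_t/(4s\sqrt d)$ if this vector has norm at most $1/2$, and $x_t=0$ otherwise.

*A game without $\star$.* First remove $\star$ from all generations. The learner's observations then depend on $\theta^*$ only through the labels. So $\nu_t$ is the posterior given everything the learner has seen or chosen before label $t$.

Write the density of $\nu_t$ as $e^{-U}$. Since $\|\psi\|\le2a$ in this game,

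$$\nabla^2U\succeq I/s^2,\qquad\operatorname{tr}\nabla^2U\le d/s^2+a^2T=2d/s^2 .$$

Under $\nu_t$, integration by parts gives $\mathbb E\langle\zeta_t,\nabla U\rangle=d$ and $\mathbb E\|\nabla U\|^2=\mathbb E\operatorname{tr}\nabla^2U$. By Cauchy–Schwarz,

$$\mathbb E\langle\theta^*,\zeta_t\rangle=\mathbb E\|\zeta_t\|^2\ge ds^2/2 .\tag{14}$$

We use two standard consequences of $\nabla^2U\succeq I/s^2$ [25]. The covariance is at most $s^2I$, and a 1-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-r^2/(2s^2)}$. Thus, for every parameter $w$ used in round $t$,

$$\mathbb P(\|\zeta_t\|>2s\sqrt d)\le e^{-d/2},\qquad\mathbb P(\langle w,x_t\rangle>a\|w\|/2)\le e^{-2a^2d}=e^{-8\iota}.$$

*Coupling.* Some $u\in\mathcal N$ has $\langle w,au\rangle\ge a\|w\|/2$. Hence $\pi_w(\star\mid x_t)\le e^{-8\iota}$ whenever $\langle w,x_t\rangle\le a\|w\|/2$. Conditioned on not being $\star$, a generation has the same law in both games. A union bound over the $MT$ generations therefore couples the games so that they differ with probability at most $2e^{-7\iota}$.

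Let $\mathcal A$ be the event that the games agree and that $\|\zeta_t\|\le2s\sqrt d$ for all $t$. Since $\zeta_1=\theta^*$, this event implies $\|\theta^*\|\le1$. Its complement has probability $p\le2e^{-7\iota}+Te^{-d/2}$, which is as small as we wish for large $C$.

*Regret.* In the game without $\star$, define

$$Y_t=\frac{\langle\theta^*,\zeta_t\rangle}{4s\sqrt d}-a\|\theta^*\| .$$

On $\mathcal A$, the gap of $y_t$ in the real game is at least $Y_t$. By (14), $\mathbb EY_t\ge(1/8-a)s\sqrt d$. Jensen's inequality gives $\mathbb E\|\zeta_t\|^4\le16\,\mathbb E\|\theta^*\|^4$, so $\mathbb EY_t^2\lesssim s^2d$. By Cauchy–Schwarz,

$$\mathbb E[Y_t\mathbf 1_{\mathcal A}]\ge\big(1/8-a-O(\sqrt p)\big)s\sqrt d\ge s\sqrt d/10 .$$

When $\|\theta^*\|\le1$, the preference regret of a round is at least $\sigma'(1)$ times the gap, and the gap is nonnegative. Therefore

$$\mathbb E\big[\mathrm R_{\rm pref}(T)\,\mathbf 1\{\|\theta^*\|\le1\}\big]\ge\frac{\sigma'(1)}{10}\,Ts\sqrt d=\frac{\sigma'(1)}{20}\,d^{3/2}\sqrt{T/\iota}.$$

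Some $\theta^*$ in the unit ball attains at least this expected regret. ∎
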